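# The Oracle Complexity of Smooth Strongly Convex Optimization in Unitarily Invariant Norms

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the minimization of functions that are $L$-smooth and $\mu$-strongly convex in the same non-Euclidean norm. For every unitarily invariant norm on $k\times m$ matrices, we show that reducing the optimality gap from $\Delta$ to $\epsilon\le\Delta/100$ takes $\Theta(\kappa)\log(\Delta/\epsilon)$ gradient evaluations, up to factors polylogarithmic in $k\kappa$. Here $\kappa=L/\mu$, and $\Theta(\kappa)\in[\sqrt\kappa,\kappa]$ is an explicit function determined by the norm. The lower bound covers randomized methods. It requires $m$ to be polynomially large, and $\kappa$ to exceed both an absolute constant and four times the smallest condition number that the norm permits. For the spectral norm, $\Theta(\kappa)=\sqrt{k\kappa}$, so steepest descent is nearly optimal at $\kappa=4k$. For that norm we also show, under restrictions of the same kind, that gradient noise of variance $\sigma^2$ costs $k\sigma^2/(\mu\epsilon)$ calls, up to logarithmic factors. Finally, no deterministic method attains a dimension-free $\sqrt\kappa$ rate in $\ell_p$ for any $p>2$.

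**Keywords:** convex optimization, complexity, acceleration, stochastic approximation, spectral norm, prox-function

## 1 Introduction

In Euclidean space, Nesterov's method [17] reduces the cost of smooth strongly convex minimization from the condition number to its square root, and no method does better in high dimension [15]. Many problems are more naturally described by another norm. The spectral norm, for instance, underlies several methods for training models with matrix parameters [3, 5]. It is therefore important to know how much acceleration survives a change of norm.

We consider the problem

$$\Psi^*:=\min_{x\in X}\{\Psi(x):=f(x)+\mathcal X(x)\},\tag{1.1}$$

where $X$ is a closed convex subset of a finite-dimensional space $\mathcal E$, $\mathcal X$ is a known closed convex function, and

$$\frac\mu2\|y-x\|^2\le f(y)-f(x)-\langle\nabla f(x),y-x\rangle\le\frac L2\|y-x\|^2,\quad\forall x,y\in X.\tag{1.2}$$

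Put $\kappa:=L/\mu$. We are given $x_0\in X$ and a bound $\Delta\ge\Psi(x_0)-\Psi^*$. An oracle returns unbiased estimates $F(x,\xi)$ and $G(x,\xi)$ of $f(x)$ and $\nabla f(x)$, using an independent $\xi$ at each call. It satisfies

**A1:** $\mathbb E\|G(x,\xi)-\nabla f(x)\|_*^2\le\sigma^2$ for all $x\in X$.

The oracle is *exact* if $F=f$ and $G=\nabla f$.

Ghadimi and Lan [11, 12] posed this problem in an arbitrary norm, with an additional nonsmooth component that we omit. Their benchmark was the Euclidean lower bound, of order

$$\sqrt\kappa\,\log\frac\Delta\epsilon+\frac{\sigma^2}{\mu\epsilon}.\tag{1.3}$$

Their accelerated stochastic approximation (AC-SA) algorithm, when restarted, attains

$$\sqrt{\frac\kappa\nu}\,\log\frac\Delta\epsilon+\frac{\sigma^2}{\nu\mu\epsilon},\tag{1.4}$$

where $\nu$ is the strong convexity modulus of a prox-function bounded by $\frac12\|x-z\|^2$. The two bounds agree only when $\nu$ is a constant. For the spectral norm on $k\times m$ matrices with $k\le m$, one has $1/\nu\ge k$ (Proposition 1). The first term of (1.4) can then be as large as the bound $\kappa\log(\Delta/\epsilon)$ for unconstrained steepest descent. The question is whether the algorithm or the benchmark is at fault.

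Much is known without strong convexity. Nemirovskii and Nesterov [16] accelerated with uniformly convex prox-functions (see also [7]). Guzmán and Nemirovski [13] proved nearly matching lower bounds for $\ell_p$ and Schatten norms, and randomized methods are treated in [8]. These lower bounds do not transfer to (1.2): after a Euclidean regularizer is added to make the hard functions strongly convex, they give only $\sqrt\kappa$. Diakonikolas and Guzmán [9] avoid the difficulty by placing the strong convexity in a separate known term. Loginov et al. [14] give lower bounds for $\ell_p$-strongly convex quadratics with $p\le2$. For the norms studied here, we know of no published lower bound for (1.2) whose dependence on $\kappa$ exceeds $\sqrt\kappa$.

Let $\|\cdot\|$ be a unitarily invariant norm on $\mathbb R^{k\times m}$, $k\le m$. Let $\phi_j$ be the norm of a matrix with $j$ singular values equal to one and the rest zero. Define

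$$\Theta=\Theta(\kappa):=\max\Big\{\sqrt{\frac{\kappa j}{i}}\;\frac{\phi_i}{\phi_j}\;:\;1\le i\le j\le k,\;\; j\phi_j^2\le\kappa\, i\phi_i^2\Big\}.\tag{1.5}$$

Let $\kappa_0$ be the smallest condition number that is possible in (1.2) when $X=\mathcal E$. The table gives examples, for $\kappa\ge\kappa_0$.

| Norm | $\kappa_0$ | $\Theta(\kappa)$, up to an absolute constant |
|---|---|---|
| Schatten $p$, $1\le p\le2$ | $k^{2/p-1}$ | $\sqrt\kappa$ |
| Schatten $p$, $2\le p<\infty$ | $k^{1-2/p}$ | $\min\{\kappa^{p/(p+2)},\sqrt{\kappa k^{1-2/p}}\}$ |
| Sum of the $q$ largest singular values | $\max\{q,k/q\}$ | $\sqrt{\kappa k/q}$ |
| Spectral | $k$ | $\sqrt{\kappa k}$ |

Our contribution has three parts. Firstly, with an exact oracle, we solve (1.1) in $\mathcal O(\Theta\log^2(2k)\log(\Delta/\epsilon))$ calls for every unitarily invariant norm (Theorem 2). The method is AC-SA with a prox-function that is deliberately not strongly convex. For Schatten norms this recovers the rates obtainable by restarting the methods of [7, 16].

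Secondly, and mainly, we prove a matching lower bound of order $\Theta\log(\Delta/\epsilon)/\log^4\kappa$ (Theorem 7). It holds for unconstrained problems and randomized methods, provided that $\kappa\ge\max\{4\kappa_0,10^{10}\}$, $\epsilon\le\Delta/100$ and $m$ is polynomially large. Hence (1.3) is not attainable in general.

Finally, the same construction gives two further results.

- Under the same restrictions on $\kappa$ and $\epsilon$, and for polynomially large $m$, both terms of (1.4) are optimal for the spectral norm up to powers of $\log\kappa$ (Theorem 8).
- For deterministic methods in $\ell_p$, in the worst dimension, the exponent of $\kappa$ exceeds $1/2$ for every $p>2$. It equals $p/(p+2)$ for $2<p\le6$ (Theorem 9).

Section 2 collects facts about the norms. Section 3 presents the algorithm. Section 4 builds the hard functions in a general normed space, and Section 5 derives the lower bounds from them. Section 6 concludes.

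### 1.1 Notation and terminology

- $|\cdot|$ is the Euclidean (Frobenius) norm, $\|\cdot\|_*$ is the dual of $\|\cdot\|$, and $s_1(x)\ge\dots\ge s_k(x)$ are the singular values of $x$.
- The letter $c$ denotes positive absolute constants. The symbol $\Theta$ always means (1.5).
- A method knows the norm and the parameters, and may query any points. Only oracle calls are counted.
- A method *solves* a class if, on every instance, it returns $x$ with $\Psi(x)-\Psi^*\le\epsilon$ with probability at least $1/2$. An expected gap of $\epsilon/2$ implies this.

## 2 Preliminary: unitarily invariant norms and their condition numbers

A unitarily invariant norm is a symmetric, monotone norm of the vector of singular values [4]. Thus $\phi_j$ is nondecreasing and subadditive. Averaging the first $j$ singular values over their cyclic shifts gives

$$s_j(x)\le\frac1j\sum_{l\le j}s_l(x)\le\frac{\|x\|}{\phi_j}.\tag{2.1}$$

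Symmetric norms on $\mathbb R^k$, such as $\ell_p$, arise by restriction to diagonal matrices.

Taking $i=j$ in (1.5) gives $\Theta\ge\sqrt\kappa$. If $(i,j)$ attains the maximum, then the constraint in (1.5) gives

$$\Theta\le\kappa\phi_i^2/\phi_j^2\le\kappa.\tag{2.2}$$

Rescaling the norm changes neither $\kappa$ nor $\Theta$. We may therefore assume that

$$\|x\|\le|x|\le\sqrt{\kappa_0}\,\|x\|,\quad\forall x\in\mathcal E,\tag{2.3}$$

with both inequalities attained. The next result shows that this constant is the $\kappa_0$ of Section 1.

**Proposition 1** *Let the norm be unitarily invariant on $\mathbb R^{k\times m}$ or symmetric on $\mathbb R^k$, and let $X$ have nonempty interior. A function satisfying (1.2) exists if and only if $\kappa\ge\kappa_0$.*

*Proof.* If $\kappa\ge\kappa_0$, take $\mu|x|^2/2$. Conversely, a function satisfying (1.2) has a Hessian $H$ at almost every interior point, and $\mu\|d\|^2\le\langle Hd,d\rangle\le L\|d\|^2$. Average $H$ over signed permutations of the rows and columns, or of the coordinates. The inequalities persist, and the average is $\lambda I$ for some $\lambda$. Hence $\mu\le\lambda$ and $\lambda\kappa_0\le L$. ∎

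Applying this to a distance generating function shows that $1/\nu\ge\kappa_0$ in (1.4), with equality for $|x|^2/(2\kappa_0)$. For $\ell_1$ on $\mathbb R^k$ we have $\kappa_0=k$. The logarithmic modulus stated in [11, Example 1] is therefore incompatible, in high dimension, with the growth constant stated there.

## 3 An AC-SA algorithm with a truncated prox-function

### 3.1 The algorithm and its convergence properties

Let $\Lambda:=1+\log_2k$, and let $i$ range over the powers of two in $[1,k]$. Let $j(i)$ be the largest $j\le k$ with $j\phi_j^2\le\kappa i\phi_i^2$. Set $\tau_i:=1/\phi_{j(i)+1}$ if $j(i)<k$, and $\tau_i:=0$ otherwise. Define

$$\omega_i(x):=\max_{s_1(g)\le1/\phi_i}\Big\{\langle g,x\rangle-\tau_i\sum_ls_l(g)-\tfrac12|g|^2\Big\},\qquad\omega:=\sum_i\frac{\phi_i^2}{i}\,\omega_i.\tag{3.1}$$

Each $\omega_i$ is the conjugate of a strongly convex function, so it is convex and differentiable. Let $V(x,z):=\omega(z)-\omega(x)-\langle\nabla\omega(x),z-x\rangle$.

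**One stage of the algorithm**

Input: $x_0\in X$ and $\Delta\ge\Psi(x_0)-\Psi^*$.

0) Set $R=\sqrt{2\Delta/\mu}$, $Y=\{x\in X:\|x-x_0\|\le R\}$, $N=\lceil1000\Lambda^2\Theta\rceil$, $x_0^{ag}=x_0$, and $V_R(x,z)=R^2V\big(\frac{x-x_0}R,\frac{z-x_0}R\big)$.

1) For $t=1,\dots,N$, set $\alpha_t=2/(t+1)$, $\gamma_t=72\Lambda L/(t(t+1))$, and

$$\begin{aligned}x_t^{md}&=(1-\alpha_t)x_{t-1}^{ag}+\alpha_tx_{t-1},\\ x_t&\in\operatorname{Argmin}_{x\in Y}\{\alpha_t[\langle\nabla f(x_t^{md}),x\rangle+\mathcal X(x)]+\gamma_tV_R(x_{t-1},x)\},\\ x_t^{ag}&=(1-\alpha_t)x_{t-1}^{ag}+\alpha_tx_t.\end{aligned}$$

2) Start the next stage from $x_N^{ag}$ with the bound $\Delta/2$.

The iteration is that of [11]; only the prox-function is new. The subproblem is convex and uses no oracle calls, although it need not have a closed-form solution.

**Theorem 2** *Let the norm be unitarily invariant and the oracle exact. For $\epsilon<\Delta$, the algorithm finds $x\in X$ with $\Psi(x)-\Psi^*\le\epsilon$ in at most $\lceil1000\Lambda^2\Theta\rceil\lceil\log_2(\Delta/\epsilon)\rceil$ calls.*

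Since $X$ may consist of diagonal matrices, the theorem also covers symmetric norms on $\mathbb R^k$.

### 3.2 Convergence analysis

The following lemma replaces the strong convexity of $\omega$.

**Lemma 3** *We have $\omega(0)=0$ and $\nabla\omega(0)=0$. If $\|x\|,\|z\|\le1$, then*

$$\omega(x)\le\Lambda^2\Theta^2/\kappa,\qquad\|x-z\|^2\le36\Lambda V(x,z)+102\Lambda^2\Theta/\kappa.$$

*Proof.* By von Neumann's trace inequality, the maximizer $g_i(x)=\nabla\omega_i(x)$ in (3.1) has the singular vectors of $x$ and the singular values $\min\{(s_l(x)-\tau_i)_+,1/\phi_i\}$. This proves the claims at $0$.

By (2.1), these singular values vanish for $l>j(i)$. For $i\le l\le j(i)$, definition (1.5) gives $\phi_i^2/(i\phi_l^2)\le\Theta^2/(\kappa l)$. Therefore

$$\frac{\phi_i^2}i\omega_i(x)\le\frac{\phi_i^2}i\Big[\frac1{\phi_i}\sum_{l\le i}s_l(x)+\sum_{i<l\le j(i)}\frac1{\phi_l^2}\Big]\le1+\frac{\Theta^2}\kappa\ln k\le\frac{\Lambda\Theta^2}\kappa.$$

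Summing over $i$ proves the first inequality.

Next suppose that $j=j(i)<k$. Maximality of $j$ gives $2j/i\ge(j+1)/i>\kappa\phi_i^2\tau_i^2$. Hence $\Theta^2\ge\kappa(j/i)\phi_i^2\tau_i^2\ge\kappa^2\phi_i^4\tau_i^4/2$. So in all cases

$$\phi_i^2\tau_i^2\le\sqrt2\,\Theta/\kappa.\tag{3.2}$$

Put $D_i:=|g_i(x)-g_i(z)|$. Strong concavity in (3.1) gives $V(x,z)\ge\frac12\sum_i\phi_i^2D_i^2/i$.

Since $s_i(x)\le1/\phi_i$, the matrix $x-g_i(x)$ is the sum of a matrix of spectral norm at most $\tau_i$ and a matrix of rank at most $i-1$. The same holds for $z$. Weyl's inequality then yields

$$s_{3i-2}(x-z)\le D_i/\sqrt i+2\tau_i\qquad\text{whenever }3i-2\le k.$$

The index ranges $[3i-2,6i-3]$ cover $\{1,\dots,k\}$, and each has $3i$ elements. Thus

$$\|x-z\|\le3\sum_i\phi_i\big(D_i/\sqrt i+2\tau_i\big).$$

The second inequality follows from the Cauchy–Schwarz inequality and (3.2). ∎

**Proof of Theorem 2:** It suffices to show that one stage halves $\Delta$. By strong convexity, the solution $x^*$ lies in $Y$. Let

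$$l_t(x):=f(x_t^{md})+\langle\nabla f(x_t^{md}),x-x_t^{md}\rangle+\mathcal X(x)\le\Psi(x).$$

Smoothness and convexity give

$$\Psi(x_t^{ag})\le(1-\alpha_t)\Psi(x_{t-1}^{ag})+\alpha_tl_t(x_t)+\tfrac12L\alpha_t^2\|x_t-x_{t-1}\|^2.$$

By Lemma 3 and the identity $LR^2/\kappa=2\Delta$, the last term is at most $\gamma_tV_R(x_{t-1},x_t)+102\alpha_t^2\Lambda^2\Theta\Delta$. The three-point inequality [11, Lemma 2], which needs only convexity and differentiability of $\omega$, gives

$$\alpha_tl_t(x_t)+\gamma_tV_R(x_{t-1},x_t)\le\alpha_t\Psi^*+\gamma_t[V_R(x_{t-1},x^*)-V_R(x_t,x^*)].$$

Combine these bounds, multiply by $t(t+1)/2$, and sum over $t$. Using $V_R(x_0,x^*)\le R^2\Lambda^2\Theta^2/\kappa$, we obtain

$$\Psi(x_N^{ag})-\Psi^*\le\Delta\Big(\frac{144\Lambda^3\Theta^2}{N^2}+\frac{408\Lambda^2\Theta}N\Big)\le\frac\Delta2.\qquad∎$$

## 4 A generic family of hard problems

In this section $\|\cdot\|$ is any norm satisfying (2.3), and $\kappa\ge\max\{4\kappa_0,10^{10}\}$.

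As in [6, 15, 18], each oracle call will reveal only one of $T$ hidden directions. The new difficulty is to make the function strongly convex in the $\ell_\infty$ norm of the hidden coordinates while keeping it flat along their sum. A quadratic form on a tree of logarithmic depth does this, but its long edges reveal distant coordinates.

We therefore attach to each edge a convex penalty that cancels its pull on the far endpoint and redirects it to the first undiscovered coordinate. The penalty is a smoothed maximum with priorities, in the spirit of [13]. Up to a logarithm, its curvature is proportional to the length of the edge, and the lengths sum to only $\mathcal O(T\log T)$.

### 4.1 The construction and its properties

**The tree.** Let $h\ge1$ and $T:=2^h+1$. Set $\ell_1:=1$, and for $2\le t\le T$ let $\ell_t$ be the largest power of two dividing $t-1$. The parent of $t$ is $\pi(t):=t-\ell_t$, and edge $t$ covers the interval $I_t:=\{\pi(t)+1,\dots,t\}$. This is a shifted binary indexed tree [10].

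We have $\pi(T)=1$, and every vertex reaches $0$ in at most $h+1$ steps. Intervals of equal length are disjoint, so each index lies in at most $h+1$ intervals. With the convention $d_0=0$, it follows that

$$\sum_t\ell_t\le2hT,\qquad\|d\|_\infty^2\le2h\,E(d),\quad\text{where }E(d):=\sum_{t=1}^T(d_t-d_{\pi(t)})^2.\tag{4.1}$$

**Frames.** Let $J\ge1$, and let $u_1,\dots,u_{JT}\in\mathcal E$ be orthogonal with $|u_n|^2=w$. For $0\le r<J$, put $U_rd:=\sum_td_tu_{rT+t}$ and $a_r(x):=U_r^\top x/w\in\mathbb R^T$. We call the family a *frame* if, for some $\beta$ and all $x\in\mathcal E$ and $d^0,\dots,d^{J-1}\in\mathbb R^T$,

$$\Big\|\sum_rU_rd^r\Big\|^2\le\sum_rE(d^r),\qquad\|a_r(x)\|_\infty^2\le\beta\|x\|^2,\qquad2400h^2T\beta\le\kappa.\tag{4.2}$$

The first condition gives $\|u_T\|\le1$, and the second gives $1\le\beta\|u_T\|^2$. Together with (2.3), these imply

$$\beta\ge1,\qquad2400h^2T\le\kappa,\qquad1/\kappa\le w\le\kappa/4.\tag{4.3}$$

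**The chain function.** Let $H(\lambda):=\lambda^2$ for $|\lambda|\le1$, and $H(\lambda):=2|\lambda|-1$ otherwise. For $y\in\mathbb R^{I_t}$, define

$$S_t(y):=\min_{\lambda\in\mathbb R}\big\{H(\lambda)+\ell_t\|(y-\lambda\mathbf 1)_+\|_{h+1}^2\big\}.\tag{4.4}$$

Let $\delta:=\kappa^{-4}$. For $a\in\mathbb R^T$ and $b\in[0,1]^T$, with $b_0:=1$, set

$$y^t_l:=b_t+(1+1/\ell_t)^{t+1-l}\,b_{\pi(t)}-5a_l-10\delta l,\qquad l\in I_t,$$

$$W(a,b):=w|a-b|^2+\sum_{t=1}^T\big[(b_t-b_{\pi(t)})^2+S_t(y^t)+32\kappa\delta\,b_t\big],$$

$$P(a):=\min_{b\in[0,1]^T}W(a,b),\qquad\psi(a):=P(a)-w|a|^2.$$

Let $a^*$ minimize $E(b-\mathbf 1)+32\kappa\delta\sum_tb_t$ over $[0,1]^T$.

**The objective.** We nest $J$ copies of $\psi$ at decreasing scales. From now on, let $R:=\kappa^5$ and $\rho:=\kappa^{-6}$. Fix a $C^2$ function $\chi$ with values in $[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$, with $|\chi'|\le2$ and $|\chi''|\le6$. Set

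$$z_0:=0,\quad z_{r+1}:=z_r+\rho^rU_ra^*,\quad v_r(x):=\frac{x-z_r}{\rho^r},\quad B_r:=\{x:|v_r(x)|\le2R\},$$

$$f(x):=|x|^2+\sum_{r=0}^{J-1}\rho^{2r}\,\chi\big(|v_r(x)|/R\big)\,\psi\big(a_r(v_r(x))\big).\tag{4.5}$$

By orthogonality, $a_r(v_r(x))=a_r(x)/\rho^r$.

Let $a^{[t]}$ be $a$ with its entries after the $t$-th set to zero, and let $A_t:=\{a:|a_l|\le\delta\text{ for all }l>t\}$.

- For $n=rT+t$ with $1\le t\le T$, obtain $f_n$ from (4.5) by deleting the terms after the $r$-th and replacing $\psi(a)$ by $\psi(a^{[t]})$ in the $r$-th. Define $f_0$ in the same way with $r=t=0$. Then $f_n$ depends only on $u_1,\dots,u_n$.
- For $n=rT+t$ with $0\le t<T$, call $x$ *$n$-blind* if $x\notin B_r$ or $a_r(v_r(x))\in A_t$.

**Theorem 4** *For every frame, the function (4.5) has the following properties.*

*a) It satisfies (1.2) on $\mathcal E$ with $\mu=3/4$ and $L=3\kappa/4$. Moreover, $f(0)-\min f\le5$.*

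*b) If $x$ is $n$-blind, then $f(x)=f_{n+1}(x)$ and $\nabla f(x)=\nabla f_{n+1}(x)$.*

*c) If $x$ is $(JT-1)$-blind, then $f(x)-\min f\ge\rho^{2(J-1)}/4$.*

### 4.2 Analysis of the construction

We use a standard fact about partial minimization. Suppose that a jointly convex function attains its minimum in the second variable, and has a uniform quadratic upper bound around its linearizations in the first. Then the minimum is convex and obeys the same upper bound, so it has a Lipschitz gradient. That gradient is the partial gradient at any minimizer. To see this, keep the minimizer fixed while perturbing the first variable.

**Lemma 5** *The function $S_t$ is convex and differentiable, $0\le S_t(y)\le(\max_ly_l)_+^2$, and*

$$S_t(y+d)\le S_t(y)+\langle\nabla S_t(y),d\rangle+4h\ell_t\|d\|_\infty^2.$$

*Let $\lambda$ attain the minimum in (4.4). Then $\nabla S_t(y)$ is nonnegative and vanishes at every $l$ with $y_l\le\lambda$. Its entries sum to $2\min\{\lambda,1\}$. Moreover, $\lambda\ge\frac{\ell_t}{\ell_t+1}(\max_ly_l)_+$.*

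*Proof.* Taking $\lambda=(\max_ly_l)_+$ bounds the value. We use the standard inequality

$$\|z+d\|_{h+1}^2\le\|z\|_{h+1}^2+\langle\nabla\|z\|_{h+1}^2,d\rangle+h\|d\|_{h+1}^2.$$

Also, $\|z_+\|_{h+1}^2=\min_{v\le0}\|z-v\|_{h+1}^2$, and $\|d\|_{h+1}^2\le4\|d\|_\infty^2$ because $\ell_t\le2^h$. Partial minimization now gives the quadratic bound.

The gradient of $\|z_+\|_{h+1}^2$ is nonnegative and supported where $z>0$. Its entries sum to at least $2\|z_+\|_{h+1}$. Optimality of $\lambda$ therefore gives

$$H'(\lambda)=\sum_l\partial_lS_t(y)\ge2\ell_t(\max_ly_l-\lambda)_+.$$

Hence $\lambda\ge0$ and $H'(\lambda)=2\min\{\lambda,1\}\le2\lambda$. The remaining claims follow. ∎

The next lemma is the core of the lower bound. Define the quadratic form $Q(d):=\min_{e\in\mathbb R^T}\{w|d-e|^2+E(e)\}$.

**Lemma 6** *The function $P$ has a Lipschitz gradient, and the following hold.*

*a) For almost every $a$ and all $d$,*

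$$2Q(d)\le\langle\nabla^2P(a)d,d\rangle\le2w|d|^2+400h^2T\|d\|_\infty^2.$$

*The last term may be omitted where all entries of $a$ exceed $3/4$.*

*b) The point $a^*$ lies in $[7/8,1]^T$ and minimizes $P$. Also, $0\le P(a^*)\le1/4$, $P(0)\le5$, and $\|\nabla\psi\|_1\le12\kappa^2$ everywhere.*

*c) If $a\in A_n$ with $0\le n<T$, then $\psi$ and the function $a\mapsto\psi(a^{[n+1]})$ have the same value and gradient at $a$. Moreover, $|\partial_{n+1}\psi(a)|\le20h$ and $P(a)\ge1/2$.*

*Proof.* a) The function $W$ is the sum of a convex function and the quadratic form $w|a-b|^2+E(b)$. Evaluating $W$ at a convex combination of two minimizing pairs shows that $P-Q$ is convex. The upper bound follows from partial minimization, Lemma 5 and (4.1), since $25\sum_t4h\ell_t\le200h^2T$.

If all $a_l>3/4$, then $y^t_l\le1+\mathrm e-15/4<0$ for every $b$. So all the penalties $S_t$ vanish on this region.

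b) Comparison with $b=\mathbf 1$ shows that the minimum defining $a^*$ is at most $32\kappa\delta T\le1/4$. By (4.1) and (4.3), $\|a^*-\mathbf 1\|_\infty^2\le64h\kappa\delta T\le1/64$. Thus the penalties vanish at $(a^*,a^*)$, and this pair minimizes $W$.

At $a=b=0$ only edge $1$ contributes, so $P(0)\le1+2^2$. Finally, if $b$ is the minimizer for $a$, then

$$\partial_l\psi(a)=-2wb_l-5\sum_{t:\,l\in I_t}\partial_lS_t(y^t).\tag{4.6}$$

Hence $\|\nabla\psi\|_1\le2wT+10T\le12\kappa^2$.

c) Let $b$ minimize $W(a,\cdot)$ over the face $\{b\in[0,1]^T:b_t=0\text{ for }t>n\}$. We show that it minimizes over the whole cube. Edges $t\le n$ involve no coordinate after the $n$-th. The other edges are of two kinds.

*Edges with $\pi(t)>n$.* Both endpoint values are zero, and $y^t_l\le5\delta-10\delta l<0$. The squared difference and the penalty both have zero gradient.

*Edges with $\pi(t)\le n<t$.* Write $q:=\ell_t/(\ell_t+1)$ and

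$$\underline y:=q^{\,n-t}b_{\pi(t)}-10\delta(n+3/2).$$

Then $y^t_{n+1}\ge\underline y$, so Lemma 5 gives $\lambda\ge q\underline y$. For $l\in I_t$ with $l\ge n+2$,

$$y^t_l\le q^{\,n+1-t}b_{\pi(t)}-10\delta(n+3/2)\le q\underline y\le\lambda.$$

Thus $\partial_lS_t(y^t)=0$ for these $l$. Furthermore, $q^{\,n+1-t}\ge1$ and $b_{\pi(t)}\le1$ give $\min\{\lambda,1\}\ge b_{\pi(t)}-15\delta T$. The derivative in $b_t$ of the squared difference plus the penalty is therefore

$$-2b_{\pi(t)}+2\min\{\lambda,1\}\ge-30\delta T.$$

Every edge from a vertex $t>n$ to one of its children is of the first kind. Consequently,

$$\partial W/\partial b_t\ge-2w\delta-30\delta T+32\kappa\delta\ge0\qquad\text{for all }t>n.$$

By convexity, $b$ minimizes $W(a,\cdot)$ over the cube.

Now (4.6) shows that $\partial_l\psi=0$ on $A_n$ for $l\ge n+2$, and that $|\partial_{n+1}\psi|\le10(h+1)\le20h$ there. Hence $\psi(a)=\psi(a^{[n+1]})$ on $A_n$. Both sides are $C^1$ and $A_n$ is the closure of its interior, so their gradients agree as well.

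Finally, $b_T=0$ and $\pi(T)=1$ give $P(a)\ge(b_1-1)^2+b_1^2\ge1/2$. ∎

**Proof of Theorem 4:** We first show that the scales are nested. If $x\in B_{r+1}$, then $|v_r(x)-U_ra^*|\le2R\rho=2/\kappa$. By (4.3), it follows that $|v_r(x)|\le\kappa+1$ and $\|a_r(v_r(x))-a^*\|_\infty\le2/\sqrt\kappa<1/8$. Thus

$$x\in B_{r+1}\quad\Longrightarrow\quad|v_r(x)|<R\ \text{ and all entries of }a_r(v_r(x))\text{ exceed }3/4.\tag{4.7}$$

In particular, $B_{r+1}\subset B_r$.

a) The function $f$ has a locally Lipschitz gradient, so it suffices to bound its Hessian almost everywhere. Write a direction as $\zeta=\zeta_\perp+\sum_rU_rd^r$, where $d^r=a_r(\zeta)$. Let $\chi_r$ be the value of the $r$-th cutoff at $x$. Then

$$\langle\nabla^2f(x)\zeta,\zeta\rangle=2|\zeta_\perp|^2+\sum_r\big[2(1-\chi_r)w|d^r|^2+\chi_r\langle\nabla^2P\,d^r,d^r\rangle\big]+\mathrm{Err},\tag{4.8}$$

where $\nabla^2P$ is evaluated at $a_r(v_r(x))$, and $\mathrm{Err}$ collects the terms containing derivatives of a cutoff.

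By (4.7), only the largest $r<J$ with $x\in B_r$ can contribute to $\mathrm{Err}$. It is also the only index for which the last term in Lemma 6.a) is needed.

The function $v\mapsto\psi(a_r(v))$ has gradient of length at most $12\kappa^2/\sqrt w\le\kappa^3$. Its absolute value is at most $3R\kappa^3$ for $|v|\le2R$. Therefore

$$|\mathrm{Err}|\le\Big(\frac{4\kappa^3}R+\frac{18\kappa^3}R\Big)|\zeta|^2\le\frac14\|\zeta\|^2.$$

Since $Q(d)\le w|d|^2$, each bracket in (4.8) is at least $2Q(d^r)$. Let $e^r$ attain $Q(d^r)$, and put $e:=\sum_rU_re^r$. By (2.3) and (4.2), the terms of (4.8) other than $\mathrm{Err}$ sum to at least

$$2|\zeta-e|^2+2\sum_rE(e^r)\ge2\|\zeta-e\|^2+2\|e\|^2\ge\|\zeta\|^2.$$

They sum to at most

$$2|\zeta|^2+400h^2T\beta\|\zeta\|^2\le(\kappa/2+\kappa/6)\|\zeta\|^2.$$

This proves (1.2) with the stated constants.

On the set $\{|v_{J-1}(x)|\le R\}$, all cutoffs equal one, so

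$$f(x)=|x_\perp|^2+\sum_r\rho^{2r}P(a_r(x)/\rho^r).\tag{4.9}$$

This set contains $z_J$ in its interior, and $z_J$ minimizes (4.9). By convexity, $z_J$ minimizes $f$, and $\min f\ge0$. Since $0\notin B_1$ by (4.7), we have $f(0)=P(0)\le5$.

b) Write $n=rT+t$ with $0\le t<T$. By (4.7), an $n$-blind point lies outside $B_{r+1}$, so all later terms vanish near it. If it lies outside $B_r$, then the $r$-th term also vanishes near it, in both functions. Otherwise Lemma 6.c) applies.

c) If $|v_{J-1}(x)|\le R$, use (4.9) with Lemma 6.b) and c). Otherwise $|x-z_J|\ge\rho^{J-1}(R-\kappa)$, and strong convexity with (2.3) gives the bound. ∎

## 5 Lower complexity bounds

Throughout this section, $X=\mathcal E$, $\mathcal X=0$ and $x_0=0$. We assume that

$$\kappa\ge\max\{4\kappa_0,10^{10}\},\qquad0<\epsilon\le\Delta/100.\tag{5.1}$$

For any $A>0$, the function

$$x\mapsto A\,f\big(x\sqrt{4\mu/(3A)}\big)\tag{5.2}$$

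satisfies (1.2) with the prescribed $\mu$ and $L$. It therefore suffices to study methods applied to (4.5).

### 5.1 Unitarily invariant norms

**Theorem 7** *Let the norm be unitarily invariant, assume (5.1), and let $m\ge k\kappa^{22}\ln(\Delta/\epsilon)$. Every randomized method that solves the class (1.2) with an exact oracle needs at least*

$$c\,\frac{\Theta(\kappa)}{\ln^3\kappa}\Big(1+\frac{\ln(\Delta/\epsilon)}{\ln\kappa}\Big)$$

*calls. For deterministic methods it suffices that $m\ge\max\{k,\ i\,\Theta\ln(\Delta/\epsilon)/1000\}$, where $(i,j)$ attains (1.5).*

For example, take the spectral norm on square $k\times k$ matrices, with $k$ large and $\kappa=4k$. Every deterministic method needs $c\kappa/\ln^3\kappa$ calls to reduce the gap by a factor of $100$, while steepest descent needs $\mathcal O(\kappa)$.

*Proof.* Let $T=2^h+1$ be largest with $9600h^3T\le\Theta$. It exists because $\Theta\ge10^5$, and it satisfies $T\ge c\Theta/\ln^3\kappa$. Set

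$$J:=\Big\lceil\frac{\ln(\Delta/(20\epsilon))}{12\ln\kappa}\Big\rceil\le\ln\frac\Delta\epsilon,$$

and take $A=\Delta/5$ in (5.2). By Theorem 4, the initial gap is at most $\Delta$, and a $(JT-1)$-blind point has gap greater than $\epsilon$. We show that $JT-1$ calls do not suffice.

*The frame.* Let $g:=\min\{\lfloor j/i\rfloor,T\}$. Take $g$ disjoint groups of $i$ rows each, and assign the indices $t=1,\dots,T$ to the groups cyclically. Let $u_{rT+t}$ vanish outside the group of $t$. Choose its $i$ nonzero rows to have length $\eta$, where

$$\eta^2:=\frac g{4hT\phi_j^2},$$

and choose all $iJT$ such rows to be mutually orthogonal. Then $w=i\eta^2$.

The matrix $\sum_rU_rd^r$ has at most $j$ nonzero rows, and they are orthogonal. By (4.1), each has squared length at most

$$\eta^2\,\frac{2T}g\sum_r\|d^r\|_\infty^2\le\phi_j^{-2}\sum_rE(d^r).$$

This gives the first condition in (4.2). By the trace inequality and (2.1), $|\langle u_n,x\rangle|\le\eta i\|x\|/\phi_i$. So the second condition holds with $\beta=4hT\phi_j^2/(g\phi_i^2)$. The third condition then reads

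$$9600h^3T^2\le g\kappa\phi_i^2/\phi_j^2.$$

If $g=T$, it follows from (2.2). Otherwise $g\ge j/(2i)$, so the right side is at least $\Theta^2/2$, and the condition again holds.

*Simulation.* Fix the method's random seed, and answer its $n$-th query $x_n$ using $f_n$. Let $x_{JT}$ be its output. Then $x_{n+1}$ depends only on $u_1,\dots,u_n$. Suppose that

$$x_{n+1}\text{ is }n\text{-blind for }n=0,\dots,JT-1.\tag{5.3}$$

By Theorem 4.b), the simulated run is then the true run on $f$, and the method fails.

For a deterministic method, choose $u_n$ after $x_n$ is known. Take each of its rows orthogonal to all rows chosen earlier and to the corresponding rows of $x_1,\dots,x_n$. This is possible because $m\ge2iJT$, and it ensures (5.3).

For a randomized method, draw the orthogonal rows uniformly at random. Write $n=rT+t$ with $0\le t<T$, and condition on $u_1,\dots,u_n$. This fixes $v=v_r(x_{n+1})$. If $|v|>2R$, then $x_{n+1}$ is $n$-blind, so assume $|v|\le2R$.

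Each later row is uniform on a sphere in a subspace of dimension at least $m/2$. The joint law of these rows is invariant under separate sign changes. Hence, for $n'>n$,

$$\mathbb E\big[\langle u_{n'},v\rangle^2/w^2\big]\le\frac{2|v|^2}{wm}\le\frac{8\kappa^{11}}m,\qquad\operatorname{Prob}\{|\langle u_{n'},v\rangle|>w\delta\}\le\frac{8\kappa^{19}}m.\tag{5.4}$$

A union bound over at most $JT^2\le J\kappa^2$ pairs shows that (5.3) has probability at least $3/4$. After averaging over the seed, some fixed frame makes the method fail with probability at least $3/4$. ∎

### 5.2 Stochastic oracles

With noise, the oracle can withhold the next direction most of the time. We borrow this device from Arjevani et al. [2].

**Theorem 8** *Let the norm be unitarily invariant, assume (5.1), and let $m\ge k\kappa^{22}[\ln(\Delta/\epsilon)+\sigma^2/(\mu\epsilon)]$. Every randomized method that solves the class (1.2) for all oracles satisfying A1 needs at least*

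$$c\Big(\frac{\Theta}{\ln^4\kappa}\ln\frac\Delta\epsilon+\frac{\Theta^2}{\kappa\ln^6\kappa}\cdot\frac{\sigma^2}{\mu\epsilon}\Big)$$

*calls.*

Whenever $\Theta^2=\kappa\kappa_0$, this matches (1.4) with $\nu=1/\kappa_0$, up to powers of $\ln\kappa$. That identity holds for the spectral norm, and for the Schatten $p$-norms with $p\ge2$ and $\kappa\ge k^{1+2/p}$.

*Proof.* The first term follows from Theorem 7. For the second, use the same $T$ and random frame, with $J=1$ and $A=5\epsilon$ in (5.2). The initial gap is at most $25\epsilon\le\Delta$, and a $(T-1)$-blind point has gap greater than $\epsilon$.

Put $q:=7L\epsilon/(T\sigma^2)$. We show that $N\le T/(8q)=T^2\sigma^2/(56L\epsilon)$ calls do not suffice. If $q\ge1$, then $N<T$ and the proof of Theorem 7 applies. So assume $q<1$.

*The oracle.* Let $n=n(x)$ be the least index for which $x$ is $n$-blind. If there is none, answer exactly. Otherwise return the value and gradient at $x$ of

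$$f_n+(\xi/q)(f-f_n),\qquad\xi\sim\text{Bernoulli}(q).$$

This answer is unbiased.

By Theorem 4.b), $\nabla f(x)-\nabla f_n(x)=\nabla f_{n+1}(x)-\nabla f_n(x)$. This difference vanishes outside $B_0$. Inside $B_0$, with $a=a_0(x)$, it equals

$$\chi\,\partial_{n+1}\psi(a^{[n+1]})\frac{u_{n+1}}w+\chi\sum_{l\le n}\big[\partial_l\psi(a^{[n+1]})-\partial_l\psi(a^{[n]})\big]\frac{u_l}w+\big[\psi(a^{[n+1]})-\psi(a^{[n]})\big]\nabla\chi,$$

where $\chi$ stands for $\chi(|x|/R)$.

The first term has dual norm at most $20h\sqrt\beta$. By Lemma 6.a) and (4.3), $\nabla\psi$ is $\kappa$-Lipschitz. Since $|a_{n+1}|\le\delta$, the other two terms each have Euclidean length at most $\kappa^{-5/2}$. Therefore

$$\|\nabla f(x)-\nabla f_n(x)\|_*^2\le441h^2\beta\le\kappa/T.$$

After the rescaling (5.2), the variance is at most $(20\mu\epsilon/3)\,\kappa/(Tq)\le\sigma^2$. So A1 holds.

*Simulation.* By Markov's inequality, with probability at least $7/8$ fewer than $T$ of the $N$ coins equal one. Condition on such coins and on the seed. Let $n_\tau$ count the ones before call $\tau$, and let $x_{N+1}$ be the output.

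Simulate call $\tau$ by computing $n(x_\tau)$ as if the entries of $a_0(x_\tau)$ after the $n_\tau$-th were zero, and by using $f_{n(x_\tau)+1}$ in place of $f$. Then $x_\tau$ depends only on $u_1,\dots,u_{n_\tau}$.

By (5.4), every $x_\tau$ is $n_\tau$-blind except with probability at most $8(N+1)T\kappa^{19}/m\le1/8$. In that event the simulation is the true run, and the output is $(T-1)$-blind. The method therefore fails with probability at least $3/4$ for some frame. ∎

### 5.3 The $\ell_p$ norms

In $\ell_p$, adding coordinates increases $\kappa_0$, so there is less room to hide directions.

**Theorem 9** *Let $\mathcal E=\mathbb R^k$ with the $\ell_p$ norm, $2<p\le\infty$. Put $\theta:=1-2/p$, so that $\kappa_0=k^\theta$, and assume (5.1). Every deterministic method that solves the class (1.2) with an exact oracle needs at least $\lfloor cD/\ln^4\kappa\rfloor$ calls, where*

$$D:=\min\big\{\kappa^{1/(2-\theta)},\ (\kappa k^\theta)^{1/(2+\theta)},\ k\big\}.$$

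Take $k=\lfloor(\kappa/4)^{1/\theta}\rfloor$. For $p\le6$, $D$ is then of order $\kappa^{p/(p+2)}$. For fixed $p$ and $\Delta/\epsilon$, this matches Theorem 2 up to logarithmic factors. For $p>6$, $D$ is of order $\kappa^{2/(2+\theta)}$, which is $\kappa^{2/3}$ in $\ell_\infty$.

*Proof.* Let $T=2^h+1$ be largest with $10^7h^4T\le D$. If no such $T$ exists, the claim is vacuous for small $c$. Take $J=1$, $A=\Delta/5$ and $g:=\min\{T,\lfloor k/(4T)\rfloor\}$. Assign $t=1,\dots,T$ cyclically to $g$ disjoint blocks of $4T$ coordinates.

Run the simulation from the proof of Theorem 7. At step $t$, consider the vectors in $[-1,1]^k$ that are supported on the block of $t$ and orthogonal to $x_1,\dots,x_t,u_1,\dots,u_{t-1}$. A vertex of this polytope has at least $2T$ entries equal to $\pm1$. Shrink it to Euclidean length $\sqrt{2T}$, and multiply it by $\eta$ and a fresh random sign to obtain $u_t$. Here

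$$\eta^{-2}:=56h^2(T/g)(4Tg)^{2/p},\qquad w=2T\eta^2.$$

Condition (5.3) always holds. It remains to show that some choice of signs gives a frame.

Let $Z_t$ be the sum of $u_l$ over the subtree rooted at $t$, so that

$$U_0d=\sum_t(d_t-d_{\pi(t)})Z_t.$$

For a coordinate $\iota$, let $N_{t,\iota}$ count the indices in that subtree whose block contains $\iota$. Then $\sum_tN_{t,\iota}\le(h+1)\lceil T/g\rceil\le4hT/g$.

By Azuma's inequality and a union bound over at most $4T^3$ pairs, some choice of signs gives $Z_{t,\iota}^2\le14h\eta^2N_{t,\iota}$ for all $t$ and $\iota$. By Cauchy–Schwarz, each coordinate of $U_0d$ then has square at most $56h^2\eta^2(T/g)E(d)$. At most $4Tg$ coordinates are nonzero, so $\|U_0d\|_p^2\le E(d)$.

Hölder's inequality on one block gives the second condition in (4.2), with $\beta=(4T)^\theta/w=112h^2Tg^{-\theta}$. The third condition reads

$$268800\,h^4T^2\le\kappa g^\theta.$$

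It follows from $g\ge\min\{T,k/(8T)\}$ and the choice of $T$. Thus at least $T\ge cD/\ln^4\kappa$ calls are needed. ∎

## 6 Concluding remarks

Under (5.1) and for sufficiently wide matrices, formula (1.5) determines the exact-oracle complexity of (1.1) in every unitarily invariant norm, up to logarithmic factors. For the spectral norm, the factors of $\nu$ in the AC-SA bound (1.4) are intrinsic to the problem, in both the deterministic and the stochastic term. Failure of acceleration is also known under entropy-relative smoothness [1]. Here it occurs under the classical two-sided condition (1.2).

Several cases are not settled by our results:

- the range $\kappa_0\le\kappa<4\kappa_0$;
- randomized methods for square matrices and for $\ell_p$;
- the exact exponent in $\ell_p$ for $p>6$;
- the sharp stochastic term when $\Theta^2$ is much smaller than $\kappa\kappa_0$.
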